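# Robust Phase Retrieval below the Quadratic Barrier: Overwhelming Outliers, Windowed Sub-gradients, and Sharp Exponents

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider *robust phase retrieval* when only a fraction $\alpha$ of the intensity measurements is clean. The others carry arbitrary additive errors, fixed independently of the Gaussian sensing vectors. For linear measurements in this model, efficient methods use on the order of $d/\alpha^2$ samples, and the exponent $2$ is necessary for statistical query algorithms. We show that phase retrieval is not subject to this barrier. A polynomial-time sub-gradient method converges linearly to the true signal from $\tilde{\mathcal O}(d/\alpha^{4/3})$ real measurements, or $\tilde{\mathcal O}(d/\alpha^{3/2})$ complex ones. It needs no symmetry, moment, or shape condition on the errors, and it is stable under small dense noise. We also prove lower bounds against low-degree polynomials that match both rates up to logarithmic factors. The method builds on the Sign-RIP of Ma and Fattahi. We extend their direction-preserving property to sub-gradients restricted to data-dependent windows, and show that no noise distribution can weaken all windows at once.

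## 1 Introduction

*Robust phase retrieval* asks for a vector $x^\star\in\mathbb F^d$, where $\mathbb F\in\{\mathbb R,\mathbb C\}$, given the corrupted intensities

$$
y_i=|\langle x^\star,a_i\rangle|^2+s_i,\qquad i=1,\dots,m. \tag{1}
$$

The sensing vectors $a_i$ are independent standard Gaussians, and $x^\star$ is identifiable only up to a global phase. Problems of this form arise in crystallography and optical imaging, where detector faults produce gross errors. Exact recovery is well understood when the corrupted measurements form a small enough minority [4–7].

We are interested in the opposite regime, where $s_i=0$ for only a fraction $\alpha\ll1$ of the indices. Recovery remains possible if the noise is *oblivious*, meaning that it does not depend on the $a_i$. Exhaustive search then needs only $\tilde{\mathcal O}(d/\alpha)$ measurements. For linear regression, efficient estimators use on the order of $d/\alpha^2$ [10, 11]. Diakonikolas, Gao, Kane, Lafferty, and Pensia [2, Question 1.2] asked whether an exponent below $2$ can be achieved efficiently, and answered no for statistical query algorithms. To our knowledge, the question has been open for phase retrieval. Indeed, we know of no stated guarantee for efficient exact recovery in (1) when an unknown noise corrupts most of the data.

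Our starting point is the work of Ma and Fattahi [1] on low-rank matrix recovery. They observed that oblivious noise changes the length of an $\ell_1$ sub-gradient but nearly preserves its direction, uniformly over the iterates. They called this property Sign-RIP, and removed the unknown length with a normalized, geometrically decaying step. Their sample size also scales as $\alpha^{-2}$. We apply their principle to a much larger family of sub-gradients and let the data choose the strongest. For phase retrieval, this lowers the exponent.

### 1.1 Power of Small Intensities

Put $k=1$ if $\mathbb F=\mathbb R$ and $k=2$ if $\mathbb F=\mathbb C$. Suppose that $\|x^\star\|=1$, that a unit vector $w$ has error $\varepsilon$, and write $g_i=\langle w,a_i\rangle$. The following three observations are heuristic. Sections 3 and 4 give rigorous versions.

**Property 1: Selection preserves direction.** Keep the measurements whose pair $(|g_i|,y_i)$ lies in some set. By Gaussian symmetry, the part of their expected sub-gradient orthogonal to $w$ is parallel to the error, whatever the set and the noise.

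**Property 2: Small intensities resolve the noise more finely.** A clean measurement with $|g_i|\approx u$ has a residual of order $u\varepsilon$, and a fraction $u^k$ of the measurements are of this kind. One data set therefore views the noise at many resolutions. In linear regression, all clean residuals share the single scale $\varepsilon$.

**Property 3: The clean data cannot be hidden at every resolution.** If they stand out at resolution $u\varepsilon$, we have about $m\alpha u^k$ useful samples. To conceal them, the noise needs density about $\alpha/(u\varepsilon)$ over a range of length $\varepsilon$. That range then has mass $\alpha/u$, and the ordinary sign statistic is worth $m(\alpha/u)^2$ samples. The two counts agree at $u=\alpha^{1/(k+2)}$, where both equal $m\alpha^\gamma$ with

$$
\gamma=\frac{2k+2}{k+2}=\begin{cases}4/3,&\mathbb F=\mathbb R,\\ 3/2,&\mathbb F=\mathbb C.\end{cases}
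$$

### 1.2 Summary of Results

**Theorem 1 (Recovery; Informal).** *Fix any noise vector with at least $\alpha m$ zero entries, and let $m=\tilde\Omega(d/\alpha^\gamma)$. With high probability, a polynomial-time method recovers every $x^\star$ to any relative accuracy $\epsilon$ in $\mathcal O(\log(1/(\alpha\epsilon)))$ iterations.*

The number of measurements depends neither on the accuracy nor on the size of the outliers. Our second result indicates that it cannot be reduced.

**Theorem 2 (Low-degree Lower Bound; Informal).** *For every small $\alpha$, there is a noise law with mass $\alpha$ at zero for which the following holds. If $m\le c\,d/(\alpha^\gamma\log(1/\alpha))$, then no polynomial of degree at most $cd$ in the sensing vectors strongly separates (1) from data in which responses and sensing vectors are independent.*

Theorem 2 concerns a restricted class of algorithms. It is a standard form of evidence for average-case hardness [20], not an unconditional bound for all polynomial-time methods.

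## 2 Related Work

**Minority vs. Majority Corruption:** Convex lifting [4], median truncation [5], and $\ell_1$ minimization [6, 7] recover $x^\star$ when the corrupted fraction is below a constant no larger than $1/2$. Many of these results allow outliers that depend on the design, which our model does not. Recent work treats heavy tails and stronger contamination [8, 9]. Asymptotic analyses cover general noise channels, provided that the channel is fixed and known [13, 14]. A majority of unknown oblivious outliers has been handled for linear regression [10, 11], Gaussian matrix sensing [1], and generalized linear models with a monotone link [12].

**Sample Complexity:** Table 1 compares the dependence on $\alpha$. The closest algorithm is that of Compton and Schramm [3], who search over the clipping level of an $\ell_1$ sub-gradient. They reach the exponent $4/3$ for linear regression when the noise is symmetric and unimodal. By [2], no exponent below $2$ should be expected there for unrestricted noise. In our setting, the quadratic measurements take the place of the shape restriction.

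| Measurements | Noise | Efficient methods | Computational lower bound |
|---|---|---|---|
| Linear | oblivious | $d/\alpha^2$ [10, 11] | $\sqrt d/\alpha^2$ [2] |
| Linear | symmetric, unimodal | $d/\alpha^{4/3}$ [3] | nearly matching [3] |
| Intensity | minority of outliers | $d$ [4–7] | – |
| **Real intensity** | **oblivious** | $d/\alpha^{4/3}$ (Theorem 5) | $d/\alpha^{4/3}$ (Theorem 6) |
| **Complex intensity** | **oblivious** | $d/\alpha^{3/2}$ (Theorem 5) | $d/\alpha^{3/2}$ (Theorem 6) |

*Table 1: Sample sizes up to logarithmic factors. The lower bounds of [2, 3] are for statistical queries, and ours are for low-degree polynomials.*

**Origins of the Techniques:** The population identity behind Property 1 goes back to Brillinger [16]. Scanning over interval statistics appears in [3, 22], and restricting to a slab is a standard device in margin-based learning [17]. Our initializer is a preprocessed spectral method [14], and small intensities were used for initialization in [15]. The norm is fitted by least-quantile regression [18]. The low-degree calculation follows the approach of [19] for single-index models. The main new ingredients are the concentration-function inequality of Theorem 4 and a noise law for which it is nearly tight.

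## Notations

We write $\langle u,v\rangle=u^{\mathsf H}v$, and use $\|\cdot\|$ for the Euclidean and operator norms. A standard Gaussian $\eta\in\mathbb F$ has density proportional to $e^{-k|\eta|^2/2}$, so $\mathbb E|\eta|^2=1$. We set $\operatorname{Sign}(g)=g/|g|$ and $\operatorname{Sign}(0)=0$. The sine of the angle between the lines $\mathbb Fu$ and $\mathbb Fv$ is $\operatorname{dist}(u,v)$. For unit vectors it equals $\|uu^{\mathsf H}-vv^{\mathsf H}\|$, so it obeys the triangle inequality. Intervals may be unbounded. The symbols $C$, $\lesssim$, and $\asymp$ involve only universal constants. When $x^\star\ne0$, we write $\theta=x^\star/\|x^\star\|$.

## 3 The Framework

**Definition 1 (Oblivious Noise Model).** The vector $s\in\mathbb R^m$ is $(\alpha,\sigma)$-*oblivious* if it is independent of the sensing vectors and $|s_i|\le\sigma$ for at least $\alpha m$ indices.

For the upper bounds we condition on $s$ and treat it as deterministic.

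### 3.1 Limits of Existing Techniques

An averaged sign sub-gradient may have a mean as small as $\alpha$, while its fluctuation is of order $\sqrt{d/m}$. This is the origin of the rate $d/\alpha^2$. Discarding large residuals reduces the fluctuation. However, the mean then becomes a difference of smoothed noise densities, which can vanish or change sign. We therefore need to select a useful statistic from the data, and to take a step without knowing the sign of its mean.

### 3.2 Windowed Sign-RIP

Append an independent standard Gaussian coordinate to each $a_i$, and call the new basis vector $e$. We regard $x^\star$ as a vector in $\mathbb F^{d+1}$ orthogonal to $e$, so (1) is unchanged.

**Definition 2 (Windows).** Let $w\in\mathbb F^{d+1}$ be a unit vector and $g_i=\langle w,a_i\rangle$. A *window at $w$* consists of intervals $I,J$ and a slope $\rho\in\mathbb R$. Its index set and sub-gradient are

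$$
S=\{i:\ |g_i|\in I,\ y_i-\rho|g_i|^2\in J\},\qquad
Q_S=\sum_{i\in S}\overline{\operatorname{Sign}(g_i)}\,(a_i-g_iw).
$$

A *response window* is an interval $J$. Its index set is $S=\{i:y_i\in J\}$, and its matrix is $M_S=\sum_{i\in S}(a_ia_i^{\mathsf H}-\mathrm{Id})$, formed from the original $d$ coordinates.

Up to a scalar, the difference between the choices $J=(0,h]$ and $J=[-h,0)$ is the tangential sub-gradient of a clipped $\ell_1$ loss, with the weights $\mathbf 1\{|g_i|\in I\}/|g_i|$ held fixed.

Let $p_S$ be the probability that a fresh measurement falls in the window, when its noise is drawn uniformly from $s_1,\dots,s_m$. Suppose that $w$ is not parallel to $\theta$. After changing the phase of $\theta$, we can write

$$
\theta=cw+\varepsilon v,\qquad \varepsilon=\operatorname{dist}(w,\theta),\qquad c=\sqrt{1-\varepsilon^2}, \tag{2}
$$

with $v$ a unit vector orthogonal to $w$. Membership in a window depends on $a$ only through $g=\langle w,a\rangle$ and $\xi=\langle v,a\rangle$. The other components of $a$ are independent and centered, so

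$$
\mathbb EQ_S=m\varphi_Sv,\qquad \varphi_S=\mathbb E\big[\mathbf 1_S\,\overline{\operatorname{Sign}(g)}\,\xi\big].
$$

The scaling $\varphi_S$ is real by conjugation symmetry. Similarly, a response window has

$$
\mathbb EM_S=m\varphi_S\,\theta\theta^{\mathsf H},\qquad \varphi_S=\mathbb E\big[\mathbf 1_S\,(|\langle\theta,a\rangle|^2-1)\big].
$$

Throughout, $\tau=\sqrt{d\log m}$ and $m\ge2$.

**Theorem 3 (Windowed Sign-RIP).** *Suppose that $m\ge C\tau^2$. With probability at least $1-m^{-d}$, the following holds for all $x^\star$, all unit $w$, and all windows of either kind:*

$$
\big|\sqrt{|S|}-\sqrt{mp_S}\big|\lesssim\tau. \tag{3}
$$

*Moreover, with $\Gamma=C\tau\log m$, and whenever the relevant direction $v$ or $\theta$ is defined,*

$$
\|Q_S-m\varphi_Sv\|\le\Gamma(\sqrt{|S|}+\tau),\qquad
\|M_S-m\varphi_S\theta\theta^{\mathsf H}\|\le\Gamma(\sqrt{|S|}+\tau). \tag{4}
$$

The proof is in Appendix B. The deviation in (4) is governed by the observable size of the window. We therefore define the *score* of a window as $\|Q_S\|/(\sqrt{|S|}+\tau)$, with $M_S$ in place of $Q_S$ for response windows.

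**Lemma 1 (Window selection).** *Assume the event of Theorem 3, and let $m\lambda\ge Cd\log^3m$. If some window at $w$ has $\varphi_S^2/p_S\ge\lambda$, then any window of maximal score at $w$ satisfies*

$$
Q_S=m\varphi_S(v+b),\qquad \varphi_S\ne0,\qquad\|b\|\le1/12.
$$

*The same holds for response windows, with $M_S$ and $\theta\theta^{\mathsf H}$ in place of $Q_S$ and $v$.*

### 3.3 Choice of Step-size

The appended coordinate reveals both the sign and the length of the correct step. We move the iterate a known distance $R$ in the direction $e$. We then follow the sub-gradient until the $e$-coordinate returns to zero, which is its value at the truth.

**Lemma 2 (One-step contraction).** *Let $\theta'\perp e$ be a unit vector with $\operatorname{dist}(\theta',\theta)\le R\le1/2$, where $R>0$, and set $w=\sqrt{1-R^2}\,\theta'+Re$. Then $R\le\varepsilon\le\sqrt2R$ in (2). If $Q$ is a nonzero multiple of $v+b$ with $\|b\|\le1/12$, then $\langle e,Q\rangle\ne0$, and*

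$$
\tilde\theta=w-\frac{R}{\langle e,Q\rangle}\,Q \tag{5}
$$

*is orthogonal to $e$ and satisfies $\operatorname{dist}(\tilde\theta,\theta)\le R/2$.*

Both lemmas are proved in Appendix D. As in [1], the scale of the step will decay geometrically, and the same measurements will be used in every iteration.

## 4 Expected Sub-gradients

We now show that a strong window always exists. The family of windows is invariant under rescaling of the responses, so we may take $\|x^\star\|=1$. Let $z$ have the empirical law $\nu$ of the numbers $s_i/\|x^\star\|^2$, and define its concentration function

$$
\omega(r)=\sup_t\nu([t,t+r]).
$$

Covering a long interval by short ones gives

$$
\omega(r')\le(1+r'/r)\,\omega(r). \tag{6}
$$

Let $\Lambda(\varepsilon)$ be the supremum of $\varphi_S^2/p_S$ over windows with $p_S>0$ at a point $w$ with $\operatorname{dist}(w,\theta)=\varepsilon$. Let $\Lambda_0$ be the same supremum over response windows. The results of this section hold for every probability law $\nu$.

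The first estimate uses the fact that the density of an intensity is not smooth at zero. Convolving with it cannot erase the fine structure of $\nu$.

**Proposition 1 (Resolution from the edge).** *Let $L>0$, let $\eta$ be a standard Gaussian independent of $z$, and put*

$$
H(t)=\mathbb E\big[(|\eta|^2-1)\mathbf 1\{z+L|\eta|^2>t\}\big].
$$

*Suppose that $|H(t)-H(t')|^2\le\lambda\,\omega(|t-t'|)$ for all $t,t'$. Then $\omega(L)\lesssim\sqrt\lambda$, and*

$$
\omega(r)\lesssim\frac rL\,\omega(L)+\lambda\Big(\frac Lr\Big)^k\qquad\text{for }0<r\le L.
$$

The second estimate is the rigorous form of Property 2.

**Proposition 2 (Resolution from slabs).** *Let $0<\varepsilon\le1/\sqrt2$ and $L_0=\varepsilon^2\sqrt{2-\varepsilon^2}$. Then*

$$
\omega(r)\lesssim\frac r\varepsilon\sqrt{\Lambda(\varepsilon)}+\Big(\frac\varepsilon r\Big)^k\Lambda(\varepsilon)\qquad\text{for }L_0\le r\le\varepsilon.
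$$

Slabs resolve the noise down to the scale $\varepsilon^2$, and the edge takes over below it.

**Theorem 4 (Strength of the Best Window).** *For all $0<\varepsilon\le1/\sqrt2$ and $0<u\le1$,*

$$
\omega(u\varepsilon)\lesssim u\sqrt{\Lambda(\varepsilon)}+u^{-k}\Lambda(\varepsilon),\qquad
\omega(u)\lesssim u\sqrt{\Lambda_0}+u^{-k}\Lambda_0. \tag{7}
$$

*In particular, let $u_\star=\alpha^{1/(k+2)}$. If $\omega(u_\star\varepsilon)\ge\alpha$, then $\Lambda(\varepsilon)\gtrsim\alpha^\gamma$. If $\omega(u_\star)\ge\alpha$, then $\Lambda_0\gtrsim\alpha^\gamma$.*

The propositions are proved in Appendix C, and the theorem in Appendix A.1.

## 5 Empirical Sub-gradients

**Algorithm 1 (Windowed Sub-gradient Method).**

*Input:* the measurements, the number of iterations $T$, and the clean fraction $\alpha$.

1. Choose a response window of maximal score. Let $\theta_0\in\mathbb F^d$ be a unit eigenvector of $M_S$ whose eigenvalue has the largest modulus.
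2. For $t=0,\dots,T-1$:
   - Set $R_t=2^{-t-1}$ and $w_t=\sqrt{1-R_t^2}\,\theta_t+R_te$.
   - Choose a window of maximal score at $w_t$, and compute $\tilde\theta$ from (5).
   - If $\tilde\theta$ is defined and $\operatorname{dist}(\tilde\theta,\theta_t)\le2R_t$, set $\theta_{t+1}=\tilde\theta/\|\tilde\theta\|$. Otherwise set $\theta_{t+1}=\theta_t$.
3. Let $\hat\rho\ge0$ minimize the $\lceil\alpha m/2\rceil$-th smallest of the numbers $\big|y_i-\rho|\langle\theta_T,a_i\rangle|^2\big|$.

*Output:* $\hat x=\sqrt{\hat\rho}\,\theta_T$.

Each step takes polynomial time. As $\rho$ varies, the residuals have $\mathcal O(m^2)$ orderings, so there are $\mathcal O(m^6)$ index sets to enumerate. The objective of Step 3 is piecewise linear with $\mathcal O(m^2)$ breakpoints. Only Step 3 uses $\alpha$, and no step uses $\sigma$ or $\|x^\star\|$.

**Theorem 5 (Global Convergence).** *Suppose that the noise is $(\alpha,\sigma)$-oblivious and*

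$$
m\ge C\,d\,\alpha^{-\gamma}\log^3m.
$$

*With probability at least $1-m^{-d}$, for all $x^\star\in\mathbb F^d$ and all $T\ge0$,*

$$
\|\hat x\hat x^{\mathsf H}-x^\star x^{\star\mathsf H}\|\lesssim\alpha^{-2/k}\Big(2^{-T}\|x^\star\|^2+\alpha^{-1/(k+2)}\sigma\Big). \tag{8}
$$

*If $x^\star\ne0$, the direction satisfies*

$$
\operatorname{dist}(\theta_T,\theta)\le\max\Big\{2^{-T-1},\ \frac{10\,\sigma}{\alpha^{1/(k+2)}\|x^\star\|^2}\Big\}. \tag{9}
$$

The proof is in Appendix A.2. Setting $\sigma=0$ gives Theorem 1.

## 6 Computational Lower Bound

Given a noise law $\nu$, consider two hypotheses. Under $\mathbb P_1$, the signal is uniform on the unit sphere of $\mathbb F^d$, and the data follow (1) with i.i.d. noise from $\nu$. Under $\mathbb P_0$, the responses and sensing vectors have the same marginals as before but are independent. Define

$$
\mathrm{Adv}_D=\sup_f\frac{\mathbb E_1f}{\sqrt{\mathbb E_0f^2}}.
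$$

Here $f$ ranges over real polynomials of degree at most $D$ in the real coordinates of the $a_i$. The coefficients may be arbitrary square-integrable functions of $y_1,\dots,y_m$. If $\mathrm{Adv}_D$ is bounded, then the two means of every such $f$ lie within a bounded number of null standard deviations. This rules out strong separation.

Our hard law has a wide background, from which a short stretch of mass is moved into the atom:

$$
\nu_\alpha=\mathrm{Lap}_b+\alpha\big(\delta_0-\mathrm{Unif}[0,r]\big),\qquad b=\alpha^{\gamma/2},\qquad r=8\alpha/b. \tag{10}
$$

Here $\mathrm{Lap}_b$ has density $\frac b2e^{-b|t|}$. Let $\ell_j$ be the orthonormal polynomials for the law of $|\eta|^2$. For $y=z+|\eta|^2$ with $z\sim\nu_\alpha$, put

$$
\zeta_j(y)=\mathbb E[\ell_j(|\eta|^2)\mid y],\qquad \lambda_j=\mathbb E\,\zeta_j(y)^2.
$$

Set $\bar\lambda=\alpha^{4/3}\log(1/\alpha)$ in the real case and $\bar\lambda=\alpha^{3/2}$ in the complex case.

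**Proposition 3 (Weakness of all statistics).** *There are universal constants $\alpha_0,C_0>0$ such that, for $\alpha\le\alpha_0$, the measure $\nu_\alpha$ is a probability law with $\nu_\alpha(\{0\})=\alpha$, and $\lambda_j\le C_0^j\bar\lambda$ for all $j\ge1$.*

**Theorem 6 (Low-degree Lower Bound).** *There is a universal $c_0>0$ such that, for $\alpha\le\alpha_0$ and noise law $\nu_\alpha$, we have $\mathrm{Adv}_D^2\le4/3$ whenever $m\le c_0d/\bar\lambda$ and $D\le c_0d$.*

The proofs are in Appendices D.3 and A.3.

**Remark 1.** Recovery implies detection. Suppose that an estimator achieves $\|\hat x\hat x^{\mathsf H}-x^\star x^{\star\mathsf H}\|\le W/8$, where $W$ is a small constant times $\alpha^2$. Under $\mathbb P_1$, a fresh residual is at most $W$ in magnitude with probability at least $3\alpha/4$. Under $\mathbb P_0$, this probability is at most $CW^{k/2}\le\alpha/4$. Hence $\sqrt d/\alpha$ further samples distinguish the hypotheses as $d\to\infty$.

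## 7 Concluding Remarks

We have shown that phase retrieval with overwhelming oblivious outliers can be solved efficiently from $\tilde{\mathcal O}(d/\alpha^{4/3})$ real or $\tilde{\mathcal O}(d/\alpha^{3/2})$ complex measurements. Both rates match the low-degree threshold up to logarithms. The direction-preserving principle of [1] keeps every windowed sub-gradient aligned with the error, and the quadratic measurements make at least one of them strong. We close with two comments.

**Intensities vs. amplitudes:** It matters that the noise is added to the intensities. Given a real linear sample $y=\langle\beta,a\rangle+s$ with $\|\beta\|\le1$, draw a standard Gaussian $g$, and set $a'=(\operatorname{Sign}(g)a,\,g)$ and $y'=y+N|g|$. Then $a'$ is standard Gaussian, and $y'=|\langle(\beta,N),a'\rangle|+s$ except with probability $\mathcal O(1/N)$. Exact recovery from obliviously corrupted amplitudes is thus at least as hard as the linear problem of [2].

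**Beyond rank one:** For rank-one measurements of a positive semidefinite matrix of rank $q$, the count in Section 1.1 suggests the exponent $(2kq+2)/(kq+2)$. We have not proved this. Structured sensing vectors, the optimal dependence on $\sigma$, and a near-linear running time also remain open.

## A Proofs of the Main Theorems

### A.1 Proof of Theorem 4

Since $z$ is independent of $a$, a response window $J$ has $p_S\le\omega(|J|)$. Proposition 1 therefore applies with $L=1$ and $\lambda=\Lambda_0$. This gives the second inequality in (7).

For the first, write $\Lambda=\Lambda(\varepsilon)$ and $r=u\varepsilon$. Proposition 2 covers $r\ge L_0$, so assume $r<L_0$. Put $L_1=\varepsilon^2(2-\varepsilon^2)$, which lies in $[L_0,2L_0]$. By Lemma 3(b) in Appendix C, Proposition 1 applies with $L=L_1$ and $\lambda=C\Lambda\varepsilon^{-k}$. Hence

$$
\omega(r)\lesssim\frac r{\varepsilon^2}\,\omega(L_1)+\Lambda\Big(\frac\varepsilon r\Big)^k.
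$$

By (6) and Proposition 2, $\omega(L_1)\lesssim\omega(L_0)\lesssim\varepsilon\sqrt\Lambda+\Lambda\varepsilon^{-k}$. Since $r\lesssim\varepsilon^2$, we also have $(r/\varepsilon^2)\varepsilon^{-k}\lesssim(\varepsilon/r)^k$. Substituting these bounds proves (7).

Finally, $\alpha\lesssim u_\star\sqrt\Lambda+u_\star^{-k}\Lambda$ forces

$$
\Lambda\gtrsim\min\{\alpha^2/u_\star^2,\ \alpha u_\star^k\}=\alpha^\gamma,
$$

and the same holds for $\Lambda_0$. $\square$

### A.2 Proof of Theorem 5

We work on the event of Theorem 3. Suppose first that $x^\star\ne0$, and set $\bar\sigma=2\sigma/(u_\star\|x^\star\|^2)$. Definition 1 gives $\omega(u_\star\varepsilon)\ge\alpha$ for every $\varepsilon\ge\bar\sigma$. If $\bar\sigma>1$, then (9) is trivial. We therefore assume $\bar\sigma\le1$ in the first three phases.

**Phase 1: Initialization.** Theorem 4 gives $\Lambda_0\gtrsim\alpha^\gamma$. By Lemma 1, the selected $M_S$ is a nonzero real multiple of $\theta\theta^{\mathsf H}+E$, where $\|E\|\le1/12$. The eigenvalue of the latter matrix at $\theta_0$ has modulus at least $11/12$. Projecting the eigenvalue equation onto $\theta^\perp$ gives $\operatorname{dist}(\theta_0,\theta)\le1/11\le R_0$.

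**Phase 2: Linear convergence.** Suppose that $\operatorname{dist}(\theta_t,\theta)\le R_t$ and $R_t\ge\bar\sigma$. By Lemma 2, $\varepsilon=\operatorname{dist}(w_t,\theta)$ lies in $[R_t,1/\sqrt2]$. Theorem 4 gives $\Lambda(\varepsilon)\gtrsim\alpha^\gamma$, so Lemmas 1 and 2 yield $\operatorname{dist}(\tilde\theta,\theta)\le R_{t+1}$. The step is accepted, because $\operatorname{dist}(\tilde\theta,\theta_t)\le3R_t/2$. By induction, $\operatorname{dist}(\theta_t,\theta)\le R_t$ up to and including the first index $t_0$ with $R_{t_0}<\bar\sigma$. If $\sigma=0$, this holds for all $t$.

**Phase 3: Noise floor.** Every later step moves the iterate by at most $2R_t$. For $T\ge t_0$, we get

$$
\operatorname{dist}(\theta_T,\theta)\le R_{t_0}+\sum_{t\ge t_0}2R_t=5R_{t_0}\le5\bar\sigma.
$$

This proves (9).

**Phase 4: Norm recovery.** Let $\Delta=\|x^\star\|^2\operatorname{dist}(\theta_T,\theta)$, with $\Delta=0$ if $x^\star=0$. Set $W=\sigma+8\Delta$. The matrix $x^\star x^{\star\mathsf H}-\|x^\star\|^2\theta_T\theta_T^{\mathsf H}$ has nuclear norm $2\Delta$. By Markov's inequality, its quadratic form at a fresh $a$ is at most $8\Delta$ in magnitude with probability at least $3/4$.

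Consider windows at $\theta_T$ with $I=[0,\infty)$ and $J=[-W,W]$. The one with slope $\|x^\star\|^2$ has $p_S\ge3\alpha/4$. Since $\alpha m\ge C\tau^2$, inequality (3) shows that it contains at least $\alpha m/2$ indices. By the definition of $\hat\rho$, so does the window with slope $\hat\rho$. Applying (3) again, the latter has $p_S\ge\alpha/4$.

Let $X=x^\star x^{\star\mathsf H}-\hat x\hat x^{\mathsf H}$, and assume $X\ne0$. Diagonalize $X$. Condition on the noise and on all Gaussian coordinates except one whose eigenvalue has modulus $\|X\|$. Then

$$
\frac\alpha4\le\mathbb P\big(|s+a^{\mathsf H}Xa|\le W\big)
\le\sup_t\mathbb P\Big(\big||\eta|^2-t\big|\le\frac W{\|X\|}\Big)
\lesssim\Big(\frac W{\|X\|}\Big)^{k/2}.
$$

Thus $\|X\|\lesssim\alpha^{-2/k}W$. Together with (9), this gives (8). $\square$

### A.3 Proof of Theorem 6

Under $\mathbb P_1$, the responses are independent of $\theta$. Given $\theta$ and the responses, the $a_i$ are independent. Each has a standard Gaussian component orthogonal to $\theta$, and the phase of $\langle\theta,a_i\rangle$ is uniform. Averaging a polynomial over these variables leaves a polynomial in the intensities $|\langle\theta,a_i\rangle|^2$, which we expand in the basis $\ell_j$.

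The function $\ell_j(|\langle\theta,a\rangle|^2)$ is orthogonal to all polynomials in $a$ of degree below $2j$. It follows that $\mathbb E_1f=\mathbb E_0[f\mathcal L]$ for every admissible $f$, where

$$
\mathcal L=\mathbb E_\theta\sum_{j_1+\dots+j_m\le D/2}\ \prod_{i=1}^m\zeta_{j_i}(y_i)\,\ell_{j_i}(|\langle\theta,a_i\rangle|^2).
$$

Mehler's formula gives

$$
\mathbb E\,\ell_j(|\langle\theta,a\rangle|^2)\,\ell_{j'}(|\langle\theta',a\rangle|^2)=\mathbf 1\{j=j'\}\,|\langle\theta,\theta'\rangle|^{2j}.
$$

Let $\theta'$ be an independent copy of $\theta$, and let $[t^n]$ extract the coefficient of $t^n$. Then

$$
\mathrm{Adv}_D^2\le\mathbb E_0\mathcal L^2=\sum_{n\le D/2}\mathbb E|\langle\theta,\theta'\rangle|^{2n}\cdot[t^n]\Big(1+\sum_{j\ge1}\lambda_jt^j\Big)^m.
$$

For $n\ge1$, the spherical moment satisfies

$$
\mathbb E|\langle\theta,\theta'\rangle|^{2n}=\prod_{i=0}^{n-1}\frac{k/2+i}{kd/2+i}\le\Big(\frac{2n}d\Big)^n.
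$$

For $0<t\le1/(2C_0)$, Proposition 3 gives $\sum_{j\ge1}\lambda_jt^j\le2C_0\bar\lambda t$. All coefficients are nonnegative, so the $n$-th one is at most $t^{-n}\exp(2C_0m\bar\lambda t)$. Take $t=16n/d$, which is admissible when $c_0$ is small. The $n$-th summand is then at most

$$
\Big(\tfrac18\,e^{32C_0m\bar\lambda/d}\Big)^n\le4^{-n}.
$$

The summand for $n=0$ equals $1$, so the total is at most $4/3$. $\square$

## B Proof of Windowed Sign-RIP

We use Warren's theorem in the form given in [21]: for $N\ge n$, any $N$ polynomials of degree at most $q$ in $n$ real variables realize at most $(8eqN/n)^n$ patterns of signs in $\{-,0,+\}$.

For a unit vector $v'$, let $X$ denote either

$$
\operatorname{Re}\big(\overline{\operatorname{Sign}(g)}\,\langle v',a\rangle\big)\qquad\text{or}\qquad|\langle v',a\rangle|^2-1.
$$

In both cases $|X|\le1+|\langle v',a\rangle|^2$. Let $\mathcal E$ consist of all windows, together with their intersections with $\{X>t\}$ or $\{X<-t\}$ for $t\ge0$. These events have $\mathcal O(d)$ real parameters, including $x^\star$, $w$, and $v'$. For a fixed data point, membership is a Boolean combination of $\mathcal O(1)$ polynomial inequalities of bounded degree in the parameters. Hence $\mathcal E$ induces at most $(Cm)^{Cd}$ subsets of any $2m$ data points.

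**Bounding the counts.** For $E\in\mathcal E$, let $N$ be the number of indices with $(a_i,s_i)\in E$, and let $\bar N$ be its mean. Let $N'$ be the count for independent copies $a_i'$ with the same $s_i$. Since $\operatorname{Var}N'\le\bar N$, we have $\mathbb E(\sqrt{N'}-\sqrt{\bar N})^2\le1$.

Suppose that some $E$ has $|\sqrt N-\sqrt{\bar N}|>2h$, where $h\ge2$. With conditional probability at least $3/4$, this $E$ also has $|\sqrt N-\sqrt{N'}|>h$, and therefore

$$
|N-N'|>h\sqrt{N+N'}.
$$

Swap each pair $a_i,a_i'$ independently with probability $1/2$. This preserves the joint law and the value of $N+N'$. It turns $N-N'$ into a Rademacher sum with at most $N+N'$ nonzero terms. Hoeffding's inequality and a union bound give

$$
\mathbb P\Big(\sup_{E\in\mathcal E}|\sqrt N-\sqrt{\bar N}|>2h\Big)\le3(Cm)^{Cd}e^{-h^2/2}.
$$

For $h=C\tau$, this is at most $m^{-d}/2$. We obtain (3), and also

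$$
|N-\bar N|\lesssim\tau(\sqrt N+\tau)\qquad\text{for all }E\in\mathcal E. \tag{11}
$$

**Bounding the sums.** For any window,

$$
\sum_{i\in S}X_i=\int_0^\infty\Big(\#\{i\in S:X_i>t\}-\#\{i\in S:X_i<-t\}\Big)\,dt.
$$

Choose $B=C\log m$ so that $m\,\mathbb E[(1+|X|)\mathbf 1\{|X|>B\}]\le1$. By (11), the integral over $[0,B]$ differs from its mean by at most $CB\tau(\sqrt{|S|}+\tau)$. The integral over $(B,\infty)$ has mean at most $1$ in magnitude.

It remains to bound the empirical tail. By (11), at most $n=\lceil C\tau^2\rceil$ indices have $|X_i|>B$. An $n\times(d+1)$ standard Gaussian matrix has norm at most $C(\sqrt n+\sqrt d+t)$, except with probability $2e^{-t^2}$. Take a union bound over the at most $m^n$ choices of rows. With probability at least $1-m^{-d}/2$, every such submatrix has squared norm at most $Cn\log m$. Consequently,

$$
\sum_i|X_i|\,\mathbf 1\{|X_i|>B\}\lesssim\tau^2\log m.
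$$

Thus $\sum_{i\in S}X_i$ is within $C\tau\log m\,(\sqrt{|S|}+\tau)$ of its mean. Taking the supremum over unit $v'\perp w$ for $Q_S$, and over unit $v'\in\mathbb F^d$ for $M_S$, proves (4). $\square$

## C Proofs for the Expected Sub-gradients

### C.1 Proof of Proposition 1

Rescale $z$ by $k/(2L)$. By (6), it suffices to prove $\omega(1)\lesssim\sqrt\lambda$ and $\omega(r)\lesssim r\,\omega(1)+\lambda r^{-k}$ for $r\le1$ in the new units.

Let $G_q(t)=t^{q-1}e^{-t}\mathbf 1\{t>0\}/\Gamma(q)$ be the Gamma density with shape $q$. The variable $k|\eta|^2/2$ has density $G_{k/2}$. Integration by parts gives

$$
\mathbb E\big[(|\eta|^2-1)\mathbf 1\{k|\eta|^2/2>t\}\big]=G_{k/2+1}(t).
$$

Therefore $H=\nu*G_{k/2+1}$. This kernel is bounded, decays exponentially, and is bounded below on $[1,2]$, so $\|H\|_\infty\asymp\omega(1)$. Letting $t'\to\infty$ in the hypothesis gives $\|H\|_\infty\le\sqrt\lambda$, which is the first claim.

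For the second claim, we deconvolve $H$ into a nonnegative bump of width $2r$. Define $(\nabla f)(t)=f(t)-e^{-r}f(t-r)$. Then

$$
\nabla^2G_2(t)=e^{-t}\big(t_+-2(t-r)_++(t-2r)_+\big).
$$

This function is nonnegative, and it is at least $re^{-2}/2$ on $[r/2,3r/2]$. With $A=\omega(r)$, it follows that $\|\nu*\nabla^2G_2\|_\infty\gtrsim rA$.

Since $G_{3/2}*G_{1/2}=G_2$, we have $\nu*\nabla^2G_2=H*\mu$ for the signed measure

$$
\mu=\begin{cases}\nabla^2G_{1/2}(t)\,dt,&k=1,\\ \delta_0-2e^{-r}\delta_r+e^{-2r}\delta_{2r},&k=2.\end{cases}
$$

In both cases $\mu$ is supported on $[0,\infty)$, and

$$
\mu(\mathbb R)=(1-e^{-r})^2\le r^2,\qquad\int\sqrt{1+t/r}\;|\mu|(dt)\lesssim r^{1-k/2}.
$$

The last bound is immediate for $k=2$. For $k=1$, the interval $[0,4r]$ contributes $\mathcal O(\sqrt r)$. Beyond it, the density is $e^{-t}/\sqrt\pi$ times a second difference of $t^{-1/2}$. It is therefore $\mathcal O(r^2t^{-5/2})$, and it also contributes $\mathcal O(\sqrt r)$.

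Now write

$$
H*\mu(t)=H(t)\,\mu(\mathbb R)+\int\big(H(t-t')-H(t)\big)\,\mu(dt').
$$

The hypothesis and (6) give $rA\lesssim r^2\omega(1)+\sqrt{\lambda A}\;r^{1-k/2}$. Solving for $A$ yields $A\lesssim r\,\omega(1)+\lambda r^{-k}$. $\square$

### C.2 Averaging over Slabs

Fix $0<\varepsilon\le1/\sqrt2$, and write $\Lambda=\Lambda(\varepsilon)$ and $c=\sqrt{1-\varepsilon^2}$. Let $\eta_1,\eta_2$ be independent standard Gaussians, independent of $z$, and put $V=|\eta_1|^2-|\eta_2|^2$.

**Lemma 3.** *For every bounded interval $J$, the following statements hold.*

*(a) If $L_0\le L\le\varepsilon$, then* $\big|\mathbb E[V\mathbf 1\{z+LV\in J\}]\big|^2\lesssim\Lambda\,(\varepsilon/L)^k\,\omega(|J|)$.

*(b) If $L_1=\varepsilon^2(1+c^2)$, then* $\big|\mathbb E[(|\eta_1|^2-1)\mathbf 1\{z+L_1|\eta_1|^2\in J\}]\big|^2\lesssim\Lambda\,\varepsilon^{-k}\,\omega(|J|)$.

*Proof.* By the independence of $z$, every window $(I,\rho,J)$ satisfies

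$$
|\varphi_S|\le\sqrt{\Lambda p_S}\le\sqrt{\Lambda\,\mathbb P(|g|\in I)\,\omega(|J|)}. \tag{12}
$$

For $0<u\le1$, consider the weight $h(t)=(t/u)\exp(-kt^2(u^{-2}-1)/2)$ on $t\ge0$. Its superlevel sets are intervals, and

$$
\int_0^\infty\sqrt{\mathbb P(h(|g|)>t)}\,dt\lesssim u^{k/2}.
$$

For $u\ge1/2$, this follows from $h(t)\le2t$. For $u<1/2$, it follows from $h(t)\le Ce^{-t^2/(4u^2)}$ and $\mathbb P(|g|\le t)\lesssim t^k$.

Integrate (12) over the superlevel sets of $h$, and apply the change of variables

$$
\mathbb E\big[e^{-k|g|^2(u^{-2}-1)/2}F(g)\big]=u^k\,\mathbb EF(ug).
$$

Since $\langle\theta,a\rangle=cg+\varepsilon\xi$, we obtain

$$
\Big|\mathbb E\Big[\operatorname{Re}(\bar g\xi)\,\mathbf 1\big\{z+|cug+\varepsilon\xi|^2-\rho u^2|g|^2\in J\big\}\Big]\Big|^2\lesssim\Lambda u^{-k}\omega(|J|). \tag{13}
$$

The quadratic form in $(g,\xi)$ has the real symmetric matrix

$$
\begin{pmatrix}u^2(c^2-\rho)&cu\varepsilon\\ cu\varepsilon&\varepsilon^2\end{pmatrix}.
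$$

Let $\mu_1>\mu_2$ be its eigenvalues. A rotation to its eigenbasis turns $(g,\xi)$ into a standard pair $(\eta_1,\eta_2)$. In these coordinates,

$$
\operatorname{Re}(\bar g\xi)=\kappa V+\kappa'\operatorname{Re}(\bar\eta_1\eta_2),\qquad\kappa=\frac{cu\varepsilon}{\mu_1-\mu_2},
$$

for some real $\kappa'$. The second term contributes nothing to (13), by the symmetry $\eta_2\mapsto-\eta_2$. Hence

$$
\kappa^2\,\big|\mathbb E[V\mathbf 1\{z+\mu_1|\eta_1|^2+\mu_2|\eta_2|^2\in J\}]\big|^2\lesssim\Lambda u^{-k}\omega(|J|).
$$

For (a), take $u\in[\varepsilon,1]$ and $\rho=c^2+\varepsilon^2/u^2$. The matrix is then traceless, with $\mu_1=-\mu_2=L=\varepsilon\sqrt{\varepsilon^2+c^2u^2}$. As $u$ varies, $L$ covers $[L_0,\varepsilon]$. Moreover, $L\asymp u\varepsilon$ and $\kappa\ge1/4$.

For (b), take $u=\varepsilon$ and $\rho=0$. Then $\mu_1=L_1$, $\mu_2=0$, and $\kappa=c/(1+c^2)\ge1/4$. Integrating out $\eta_2$ gives the claim. $\square$

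### C.3 Proof of Proposition 2

Define $K(t)=\mathbb E[V\mathbf 1\{V>t\}]/\mathbb EV^2$. Since $V$ is centered, $K$ is a probability density. It is continuous and positive, with exponential tails. Put $K_L(t)=L^{-1}K(t/L)$ and $f_L=\nu*K_L$. Then

$$
\mathbb E[V\mathbf 1\{z+LV>t\}]=(\mathbb EV^2)\,Lf_L(t).
$$

For $L\in[L_0,\varepsilon]$, Lemma 3(a) now reads

$$
L\,|f_L(t)-f_L(t')|\lesssim\sqrt{\Lambda(\varepsilon/L)^k\,\omega(|t-t'|)}. \tag{14}
$$

Taking $L=\varepsilon$ and $t'\to\infty$ gives $\|f_\varepsilon\|_\infty\lesssim\sqrt\Lambda/\varepsilon$.

Fix $r\in[L_0,\varepsilon]$ and put $A=\omega(r)$. Let $L,L'\in[r,\varepsilon]$ be within a factor of two of each other. Integrating (14) against $K_{L'}$ and using (6), we get

$$
\|f_L-f_L*K_{L'}\|_\infty\lesssim\frac1r\sqrt{\Lambda(\varepsilon/r)^kA}\,\Big(\frac rL\Big)^{(k+1)/2}.
$$

The same bound holds with $L$ and $L'$ exchanged. Since $f_L*K_{L'}=f_{L'}*K_L$, it also bounds $\|f_L-f_{L'}\|_\infty$. Sum this estimate along the scales $r,2r,4r,\dots$, ending at $\varepsilon$. The series is geometric, so

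$$
r\|f_r\|_\infty\lesssim\frac r\varepsilon\sqrt\Lambda+\sqrt{\Lambda(\varepsilon/r)^kA}.
$$

The left side is at least a constant times $A$, because $K$ is bounded below on $[-1,1]$. Solving for $A$ finishes the proof. $\square$

## D Omitted Proofs

### D.1 Proof of Lemma 1

Let $S_0$ be the assumed window, and write $\varphi=\varphi_{S_0}$ and $p=p_{S_0}$. The scaling $\varphi$ is the integral of a sub-exponential variable over an event of probability $p$. Hence $|\varphi|\lesssim p\log(e/p)$, and

$$
1/m\le\lambda\lesssim p\log^2(e/p).
$$

This implies $\log(e/p)\lesssim\log m$, and then $mp\gtrsim m\lambda/\log^2m$. For $C$ large we get $mp\ge\tau^2$, so (3) gives $\sqrt{|S_0|}+\tau\lesssim\sqrt{mp}$. Consequently,

$$
m|\varphi|\ge\sqrt{m\lambda}\,\sqrt{mp}\ge14\,\Gamma\,(\sqrt{|S_0|}+\tau).
$$

By (4), the score of $S_0$ is at least $13\Gamma$. Applying (4) to a window $S$ of maximal score gives $m|\varphi_S|\ge12\,\Gamma(\sqrt{|S|}+\tau)$. Its deviation is therefore at most $m|\varphi_S|/12$. The argument for response windows is identical. $\square$

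### D.2 Proof of Lemma 2

We have $\varepsilon^2=1-(1-R^2)(1-\operatorname{dist}(\theta',\theta)^2)$, which lies in $[R^2,2R^2]$. In particular, $c^2\ge1/2$. Since $\langle e,\theta\rangle=0$, equation (2) gives $\langle e,v\rangle=-cR/\varepsilon$, whose modulus is at least $1/2$.

Put $\beta=\langle e,b\rangle/\langle e,v\rangle$, so that $|\beta|\le1/6$. Then $\langle e,v+b\rangle=-(cR/\varepsilon)(1+\beta)\ne0$. Substituting in (5) gives $\langle e,\tilde\theta\rangle=0$ and

$$
c\tilde\theta-\theta=\varepsilon\,\frac{b-\beta v}{1+\beta}.
$$

Therefore $\operatorname{dist}(\tilde\theta,\theta)\le\|c\tilde\theta-\theta\|\le0.3\,\varepsilon\le R/2$. $\square$

### D.3 Proof of Proposition 3

Choose $\alpha_0$ so that $b\le1/10$, $r\le1/2$, and $br=8\alpha\le\log2$. Let $f_0$ be the Laplace density. The density removed in (10) is $b/8$, which is at most $f_0/2$ on $[0,r]$. Thus $\nu_\alpha$ is a probability law with the stated atom.

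Let $\pi(t)\propto t^{k/2-1}e^{-kt/2}$, for $t>0$, be the density of $U=|\eta|^2$. Since $\mathbb Ee^{-bU}\ge1/2$, the density $f$ of $y$ satisfies

$$
f\ge f_0/4+\alpha\pi.
$$

Put $q_j=\ell_j\pi$, extended by zero to $t\le0$, and let $\bar q_j(t)=r^{-1}\int_0^rq_j(t-t')\,dt'$. Then $\zeta_jf=f_0*q_j+\alpha(q_j-\bar q_j)$, so

$$
\lambda_j\le2\int\frac{(f_0*q_j)^2}f+2\alpha^2\int\frac{(q_j-\bar q_j)^2}f. \tag{15}
$$

**Bounding the background term.** For $j\ge1$, the variable $\ell_j(U)$ has mean zero and variance one. By Cauchy–Schwarz,

$$
|f_0*q_j(t)|=\big|\mathbb E\,\ell_j(U)\big(f_0(t-U)-f_0(t)\big)\big|\le f_0(t)\,\|e^{bU}-1\|_{L^2}\lesssim bf_0(t).
$$

The first term of (15) is therefore $\mathcal O(b^2)$.

**Bounding the atom term.** Up to sign, $\ell_j(t)$ is the Laguerre polynomial $L_j^{(k/2-1)}(kt/2)$ divided by $\binom{j+k/2-1}{j}^{1/2}$. This binomial coefficient is at least $1/(2j+1)$. Apply Cauchy's estimate on $|\varsigma|=1/5$ to the generating function

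$$
\sum_{j\ge0}L_j^{(k/2-1)}(t)\,\varsigma^j=(1-\varsigma)^{-k/2}e^{-t\varsigma/(1-\varsigma)}
$$

and to its derivative in $t$. This gives $|\ell_j(t)|+|\ell_j'(t)|\le C^je^{t/4}$, and hence

$$
|q_j(t)|\le C^jt^{k/2-1},\qquad|q_j'(t)|\le C^jt^{k/2-2}e^{-t/5}.
$$

On $(0,2r]$, we have $|q_j-\bar q_j|\le C^jt^{k/2-1}$ and $f\gtrsim b+\alpha t^{k/2-1}$. This range contributes at most $C^j$ times

$$
\alpha^2\int_0^{2r}\frac{t^{k-2}\,dt}{b+\alpha t^{k/2-1}}\lesssim\begin{cases}(\alpha^2/b)\log(1/\alpha),&k=1,\\ \alpha^2r/b,&k=2.\end{cases}
$$

On $(2r,\infty)$, the mean value theorem gives $|q_j-\bar q_j|\le C^jr\,t^{k/2-2}e^{-t/5}$, while $f\gtrsim be^{-t/10}$. This range contributes at most $C^j$ times

$$
\frac{\alpha^2r^2}b\int_{2r}^\infty t^{k-4}\,dt\lesssim\frac{\alpha^2r^{k-1}}b.
$$

Finally, the choices in (10) give $\alpha^2r^{k-1}/b\asymp\alpha^{k+1}/b^k=b^2=\alpha^\gamma$. Substituting in (15) proves $\lambda_j\le C_0^j\bar\lambda$. $\square$
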